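# How Regular Can a Distribution Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The data-copying detector of Bhattacharjee, Dasgupta and Chaudhuri (2023) assumes that the data is $k$-regular: balls of mass at most $p_\epsilon$ have mass proportional to $r^k$, up to a tolerance $\epsilon$. Its sample requirement scales with $1/p_\epsilon$. We ask how large $p_\epsilon$ can be, and find that the answer depends on the ambient dimension $d$. Every atomless $k$-regular distribution over $\mathbb R^d$ satisfies $p_\epsilon\le\exp(-(1-o(1))k^2/8d)$. We match this bound, including the constant $1/8$, whenever $d$ lies between $k$ and $k^2$ with a polylogarithmic margin. We also show that for even $k$, perfect regularity is possible exactly when $d\ge k(k+4)/4$. The same argument gives a distribution-free limit on the dimension that a finite sample can exhibit through its correlation integral.

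## 1 Introduction

To decide whether a generative model copies a training point, one can compare the mass it places near that point with the mass placed there by the data distribution $p$. This is the approach of Bhattacharjee et al. (2023), whom we refer to as BDC. The relevant balls are usually too small to contain a second training point. BDC therefore measure a larger ball and scale its mass down by a power of the radius. They call $p$ *$k$-regular* if this scaling is accurate for all balls up to some mass $p_\epsilon$, and show that $\tilde O(d/(\epsilon^2p_\epsilon))$ training points then suffice.

However, their analysis does not say how large $p_\epsilon$ can be, and the first example one tries is discouraging. For the uniform distribution over a $k$-dimensional sphere, curvature spoils the power law once the mass reaches roughly $k^{-k/2}$. It is natural to suspect that $1/p_\epsilon$ is always at least exponential in $k$.

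A second example refutes this. Complex projective space of real dimension $k$ obeys the power law *exactly*, up to balls of mass $1$. It occupies about $k^2/4$ coordinates, whereas the sphere occupies $k+1$. This suggests that ambient dimensions, which are usually viewed as a cost, are what make regularity possible.

We determine the rate of exchange. Let $P_\epsilon(k,d)$ be the supremum of $p_\epsilon$ over atomless $k$-regular distributions on $\mathbb R^d$. Our main result is that for every fixed $\epsilon>0$, as $k\to\infty$,

$$P_\epsilon(k,d)=\exp\left(-(1+o(1))\frac{k^2}{8d}\right)\qquad\text{whenever}\qquad k\ln^{100}k\le d\le \frac{k^2}{\ln^{100}k}.$$

The upper bound on $P_\epsilon$ requires no manifold, density or moment assumption. It comes from an inequality showing that distances in $\mathbb R^d$ must fluctuate, even when close pairs are given most of the weight. For the lower bound, we place copies of a fixed manifold at the words of a random tree code, tuned so that neighboring copies supply the mass that curvature removes.

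We complement this with an exact result at the top of the range: no perfectly regular distribution uses fewer coordinates than projective space.

### 1.1 Related Work

Data-copying was introduced by Meehan et al. (2020). Later tests include those of Ward et al. (2024) and Majhi and Bagchi (2026), which use reference data. BDC prove upper and lower bounds on detection in terms of $p_\epsilon$, and construct distributions for which it is arbitrarily small. We know of no earlier work on its largest possible value.

The closest results concern dimension estimation, where local power laws underlie the methods of Grassberger and Procaccia (1983) and Levina and Bickel (2004). Smith (1988) and Eckmann and Ruelle (1992) argue that the correlation method needs a sample exponential in the intrinsic dimension. The former computes boundary effects, and the latter require the power law to be visible over a fixed ratio of radii. Our bound makes neither assumption. It limits the mass at which a power law can end, and the limit it finds is governed by $k^2/d$.

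In geometric measure theory, regular distributions are close relatives of uniform measures (Preiss, 1987; Kowalski and Preiss, 1987) and asymptotically optimally doubling measures (David et al., 2001). That literature mainly studies the structure of the support.

Several of our ingredients are known. The volume of a ball in complex projective space is classical; see Mukkavilli et al. (2003), and Dai et al. (2008) for Grassmannians. The unweighted form of our variance inequality is essentially the bound of Welch (1974). Gaussian weighting is a tool of Preiss (1987), and the weighted inequality resembles the concavity of entropy power (Costa, 1985). Random tree codes come from information theory (e.g. Jelinek, 1969), and our level-by-level tuning is in the spirit of the generalized random energy model (Derrida, 1985).

## 2 A Formal Measure of Regularity

We begin by recalling Definition 4.1 of BDC, and making its constant as large as possible. Throughout, $B(x,r)$ is a closed Euclidean ball.

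**Definition 2.1.** Let $p$ be a distribution over $\mathbb R^d$ and $k$ a positive integer. A mass $0<\beta\le1$ is **$\epsilon$-admissible** if for every $x$ in the support of $p$ and all $0<r'<r$ with $p(B(x,r))\le\beta$,
$$\left(1+\frac\epsilon3\right)^{-1}\le\frac{p(B(x,r))/r^k}{p(B(x,r'))/r'^k}\le1+\frac\epsilon3 .$$
The distribution is **$k$-regular** if an $\epsilon$-admissible mass exists for each $\epsilon>0$. We let $p_\epsilon$ be the supremum of these masses.

The condition is vacuous at an atom heavier than $\beta$, so a point mass is $k$-regular for every $k$. We exclude this degeneracy.

**Definition 2.2.** The **best regularity** $P_\epsilon(k,d)$ is the supremum of $p_\epsilon$ over all atomless $k$-regular distributions on $\mathbb R^d$.

### 2.1 Examples

**The interval.** The uniform distribution over $[0,1]$ is not $1$-regular. For $x\ll r\ll1$, we have $p(B(x,x))/x=2$ and $p(B(x,r))/r\approx1$. Manifolds with boundary should therefore be excluded from Proposition 4.2 of BDC. We will not use that proposition.

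**The sphere.** On the unit sphere $S^k$, the variable $\|x-y\|^2/4$ has density proportional to $t^{k/2-1}(1-t)^{k/2-1}$. For large $k$, the second factor is nearly constant only when $t=O(1/k)$. Hence $p_\epsilon=k^{-(1/2+o(1))k}$ for fixed $\epsilon$.

**Complex projective space.** Let $\mathbb{CP}^a$ be the set of matrices $zz^*/\sqrt2$, where $z\in\mathbb C^{a+1}$ is a unit vector, under the Frobenius norm. It has dimension $2a$ and lies in an affine space of dimension $a(a+2)$. The squared distance between two points is $1-|\langle z,z'\rangle|^2$, and $|\langle z,z'\rangle|^2$ has a $\mathrm{Beta}(1,a)$ distribution for uniform $z'$. Thus
$$p(B(x,r))=r^{2a}\qquad(0\le r\le1),\tag{1}$$
and $p_\epsilon=1$ for every $\epsilon$. The case $a=1$ is Archimedes' theorem on the area of a spherical cap.

### 2.2 Limitations of our results

Our results concern the regularity constant and the extrapolation that it licenses. They are not lower bounds against arbitrary detectors, since a detector designed for one particular $p$ needs no data to learn it. In addition, our matching construction is asymptotic and has disconnected support. Its purpose is to locate the limit, and we do not propose it as a model of real data.

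## 3 A Limit on Regularity

We now show that a small ambient dimension forces $p_\epsilon$ to be small. Only one of the two inequalities in Definition 2.1 is needed.

**Theorem 3.1.** *Let $p$ be an atomless distribution over $\mathbb R^d$, and let $K\ge1$ and $0<\beta\le1$. Suppose that*
$$p(B(x,r'))\le K(r'/r)^k\,p(B(x,r))\tag{2}$$
*whenever $x$ is in the support of $p$, $0<r'<r$, and $p(B(x,r))\le\beta$. Then, with $u=k^2/(8d)$,*
$$\ln(1/\beta)\ge u-8u^{2/3}-u^{1/3}\ln(8K).$$
*In particular, this lower bound holds for $\ln(1/P_\epsilon(k,d))$ with $K=1+\epsilon/3$.*

The intuition is that under an $r^k$ law, most of a ball's mass lies in a shell of relative width $1/k$, while distances in $\mathbb R^d$ have relative fluctuations of order at least $1/\sqrt d$. The difficulty is that these fluctuations could come entirely from distant pairs, about which regularity says nothing. The following lemma rules this out.

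**Lemma 3.2.** *Let $X,Y$ be independent draws from any distribution over $\mathbb R^d$, and let $D=\|X-Y\|^2$. For $s>0$, let $\mathbb E_s$ and $\mathrm{Var}_s$ refer to the law of $(X,Y)$ reweighted in proportion to $e^{-sD}$. Then $\mathrm{Var}_s(D)\ge(\mathbb E_sD)^2/d$.*

### 3.1 The correlation integral

Integrating Lemma 3.2 over $s$ gives a bound on the correlation integral, $\mathcal C(r)=\Pr[\|X-Y\|\le r]$.

**Proposition 3.3.** *Let $0<k\le d$ be real. Suppose that $\mathcal C(R)>0$ and that $\mathcal C(r)\le2(r/R)^k\,\mathcal C(R)$ for all $r\le R$. Then for all $0<\theta<1$,*
$$\ln\frac1{\mathcal C(R)}\ge(1-\theta)^2\frac{k^2}{8d}-\frac4{\theta^2}.$$

A sample $S$ contains fewer than $|S|^2\mathcal C(R)$ pairs within distance $R$ on average. So if a scaling region of slope $k$ is to contain even one pair with constant probability, we must have
$$k\le(4+o(1))\sqrt{d\ln|S|}.$$

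Theorem 3.1 does not follow immediately, because the radius at which a ball reaches mass $\beta$ can vary with its center. We handle this by conditioning $p$ on a set over which a single radius works.

### 3.2 Consequences for estimating small balls

The subroutine $Est(x,r,S)$ of BDC finds the smallest radius $r_*$ enclosing $b$ training points. It returns $\frac b{|S|}(r/r_*)^k$ when $r<r_*$, and the empirical mass otherwise. Their detector's analysis rests on this estimate being accurate at every center and radius. We show that no improved analysis can give that guarantee from a small sample.

**Corollary 3.4.** *Let $p$ be atomless and $u=k^2/(8d)\ge1$. Suppose that for some sample $S$, $Est(x,r,S)$ is within a factor of $2$ of $p(B(x,r))$ for all $x$ in the support and all $r>0$. Then $|S|\ge b\,e^{u-O(u^{2/3})}$.*

## 4 Constructing Highly Regular Distributions

We now turn to matching Theorem 3.1. Our starting point is $(\mathbb{CP}^1)^m$, where by (1) the squared distance is a sum of $m$ uniform variables on $[0,1]$. We would have an exact power law if these variables ranged over all of $[0,\infty)$. What is missing is their *integer parts*. It would therefore suffice to take a product with a discrete set in which every point has $\binom{m+i-1}i$ points at squared distance $i$.

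Algorithm 1 imitates such a set with a tree code. Its parameters are specified in Appendix A.5.

> **Algorithm 1:** $Regular\_Distribution(k,d)$
>
> 1. Split $\lfloor k/2\rfloor=m+j$. Choose $a$, $T$, and for each level $1\le n\le N$ a block length $d_n$, a weight $w_n$, and a branching number $b_n=2^{e_n}$.
> 2. $G\leftarrow\mathbb F_2^{e_1}\times\dots\times\mathbb F_2^{e_N}$. For $x\in G$, write $x_{\ge n}=(x_n,\dots,x_N)$.
> 3. Draw independent uniformly random linear maps $H_n:\mathbb F_2^{e_n+\dots+e_N}\to\mathbb F_2^{d_n}$.
> 4. $F\leftarrow\{(\sqrt{2w_n/d_n}\,H_nx_{\ge n})_{n\le N}:x\in G\}$, reading bits as real numbers.
> 5. $\mathcal X\leftarrow(\mathbb{CP}^1)^m\times F\times(\sqrt T\,\mathbb{CP}^a)^{j/a}$.
> 6. If $k$ is odd, replace $\mathcal X$ by its product with a large circle.
> 7. Return the uniform distribution over $\mathcal X$.

Distances within $F$ cannot be exact, since $F$ has exponentially many points and at most $d$ coordinates. The algorithm deals with this in two ways. First, the weights and branching numbers are chosen one level at a time to cancel the bias that the noise causes. Second, the last factor in line 5, which we call the *buffer*, smooths out the remaining fluctuations.

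### 4.1 Performance of Algorithm 1

**Theorem 4.1.** *Fix $\epsilon>0$, and let $k\to\infty$ with $k\ln^{100}k\le d\le k^2/\ln^{100}k$. With probability $1-o(1)$, Algorithm 1 returns an atomless $k$-regular distribution over $\mathbb R^d$ with $\ln(1/p_\epsilon)\le(1+o(1))k^2/(8d)$. Consequently,*
$$\ln\frac1{P_\epsilon(k,d)}=(1+o(1))\frac{k^2}{8d}.$$

The constant has a simple interpretation. At the top of the tree, squared distances have relative variance $1/d$. Under a power law with exponent $k/2$, such noise inflates the mass of a ball by $\exp((k/2)^2/2d)$. This is the only significant loss in the construction.

Outside the stated range we can use the sphere for smaller $d$, and monotonicity in $d$ for larger $d$. This gives $\ln(1/P_\epsilon(k,d))=O_\epsilon\big(\frac{k^2}d\ln^{101}k\big)$ for all $k<d\le k^2$.

For data-copying, fix the tolerance and the failure probability. In the range of Theorem 4.1, the best sample size that Theorem 5.1 of BDC can give for any atomless distribution is $\exp((1+o(1))k^2/8d)$.

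## 5 Is perfect regularity possible?

Call $p$ *perfectly $k$-regular* if $p_\epsilon=1$ for every $\epsilon>0$. Theorem 3.1 shows that this requires $d=\Omega(k^2)$. A direct calculation finds the exact threshold.

**Theorem 5.1.** *If an atomless, perfectly $k$-regular distribution over $\mathbb R^d$ exists, then $d\ge k(k+4)/4$. For even $k$, the converse holds.*

For such distributions, the guarantee of BDC needs only $\tilde O(d/\epsilon^2)$ training points. Thus a large intrinsic dimension is not by itself an obstacle to their method.

## 6 Conclusion

We have determined the best regularity available to a $k$-dimensional distribution in $\mathbb R^d$. The resulting sample requirement is at least exponential in $k$ when $d$ is proportional to $k$, and this curse fades as $d$ approaches $k^2$.

Three questions remain. We do not know the sharp exponent when $d/k$ is bounded, whether perfectly regular distributions exist for any odd $k$, or whether Theorem 4.1 can be achieved by a connected manifold.

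## References

- Bhattacharjee, R., Dasgupta, S., and Chaudhuri, K. Data-copying in generative models: A formal framework. *ICML*, 2023. arXiv:2302.13181.
- Costa, M. A new entropy power inequality. *IEEE Trans. Inf. Theory* 31, 1985.
- Dai, W., Liu, Y., and Rider, B. Quantization bounds on Grassmann manifolds and applications to MIMO communications. *IEEE Trans. Inf. Theory* 54, 2008.
- David, G., Kenig, C., and Toro, T. Asymptotically optimally doubling measures and Reifenberg flat sets with vanishing constant. *Comm. Pure Appl. Math.* 54, 2001.
- Derrida, B. A generalization of the random energy model which includes correlations between energies. *J. Physique Lett.* 46, 1985.
- Eckmann, J.-P. and Ruelle, D. Fundamental limitations for estimating dimensions and Lyapunov exponents in dynamical systems. *Physica D* 56, 1992.
- Grassberger, P. and Procaccia, I. Measuring the strangeness of strange attractors. *Physica D* 9, 1983.
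- Jelinek, F. Tree encoding of memoryless time-discrete sources with a fidelity criterion. *IEEE Trans. Inf. Theory* 15, 1969.
- Kowalski, O. and Preiss, D. Besicovitch-type properties of measures and submanifolds. *J. Reine Angew. Math.* 379, 1987.
- Levina, E. and Bickel, P. Maximum likelihood estimation of intrinsic dimension. *NeurIPS*, 2004.
- Majhi, S. and Bagchi, P. The null is the hard part: Exact tests for memorization in generative models. arXiv:2610.00251, 2026.
- Meehan, C., Chaudhuri, K., and Dasgupta, S. A non-parametric test to detect data-copying in generative models. arXiv:2004.05675, 2020.
- Mukkavilli, K., Sabharwal, A., Erkip, E., and Aazhang, B. On beamforming with finite rate feedback in multiple-antenna systems. *IEEE Trans. Inf. Theory* 49, 2003.
- Preiss, D. Geometry of measures in $\mathbb R^n$: Distribution, rectifiability, and densities. *Ann. of Math.* 125, 1987.
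- Smith, L. A. Intrinsic limits on dimension calculations. *Phys. Lett. A* 133, 1988.
- Ward, J., Wang, C.-H., and Cheng, G. Data plagiarism index: Characterizing the privacy risk of data-copying in tabular generative models. arXiv:2406.13012, 2024.
- Welch, L. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inf. Theory* 20, 1974.

## A Proofs

### A.1 Proof of Lemma 3.2

First consider unweighted i.i.d. points $X,Y$ with finite fourth moments and covariance $\Sigma$. We may assume that their mean is $0$. The three terms of $D=\|X\|^2+\|Y\|^2-2\langle X,Y\rangle$ are then uncorrelated, so
$$\mathrm{Var}(D)\ge4\|\Sigma\|_F^2\ge\frac{4(\operatorname{tr}\Sigma)^2}d=\frac{(\mathbb ED)^2}d.$$

Next, let $p$ be arbitrary. The identity
$$e^{-s\|x-y\|^2}=\left(\frac{4s}\pi\right)^{d/2}\int_{\mathbb R^d}e^{-2s\|x-z\|^2}e^{-2s\|y-z\|^2}\,dz$$
shows that the reweighted law is a mixture of product laws $p_z\otimes p_z$. Here $p_z(dx)\propto e^{-2s\|x-z\|^2}p(dx)$, which has all moments. The first paragraph applies to each component, and Jensen's inequality gives
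$$\mathrm{Var}_s(D)\ge\mathbb E_z\mathrm{Var}(D\mid z)\ge\frac1d\,\mathbb E_z\big[\mathbb E(D\mid z)^2\big]\ge\frac{(\mathbb E_sD)^2}d.\qquad\blacksquare$$

### A.2 Proof of Proposition 3.3

Rescale so that $R=1$, and write $\beta=\mathcal C(1)$ and $\kappa=k/2$. Let $g(s)=\mathbb Ee^{s(1-D)}$ and $\mu(s)=\mathbb E_sD$. Then $g$ is continuous on $[0,\infty)$, with $g(0)=1$ and $g\ge\beta$. For $s>0$, Lemma 3.2 gives
$$(\ln g)'=1-\mu,\qquad\mu'=-\mathrm{Var}_s(D)\le-\mu^2/d.$$

By assumption, $\Pr[1-D>w]\le2\beta e^{-\kappa w}$ for $w\ge0$. At $\sigma=(1-\theta)\kappa$ we therefore have
$$g'(\sigma)\le\mathbb E\big[(1-D)_+e^{\sigma(1-D)}\big]\le2\beta\int_0^\infty(1+\sigma w)e^{-(\kappa-\sigma)w}\,dw=\frac{2\beta}{\theta^2\kappa}.$$
Thus $\mu(\sigma)\ge1-\eta$, where $\eta=2/(\theta^2\kappa)$. Since $\mu$ is nonincreasing, $\mu^2\ge1-2\eta$ on $(0,\sigma]$. On this interval it follows that $\mu(s)\ge1-\eta+(1-2\eta)(\sigma-s)/d$. Integrating, and using $\sigma\le d$,
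$$\ln\frac1\beta\ge-\ln g(\sigma)=\int_0^\sigma(\mu-1)\,ds\ge\frac{\sigma^2}{2d}-\eta\sigma\left(1+\frac\sigma d\right)\ge(1-\theta)^2\frac{k^2}{8d}-\frac4{\theta^2}.\qquad\blacksquare$$

### A.3 Proof of Theorem 3.1

The claim is trivial for $u\le1$, so assume $u>1$ and let $\theta=u^{-1/3}$.

Since $p$ is atomless, tightness and compactness give an $r_0>0$ such that every ball of radius $r_0$ has mass at most $\beta$. By (2), $\mathcal C(r)\le K(r/r_0)^k$ for $r\le r_0$. On the other hand, $\mathcal C(r)=\Omega(r^d)$ as $r\to0$, as one sees by dividing a cube of positive mass into cells of diameter at most $r$ and applying Cauchy–Schwarz. Hence $k\le d$.

The function $\mathcal C(r)/r^{(1-\theta)k}$ is upper semicontinuous and tends to $0$ at both $0$ and $\infty$. Let $R$ maximize it, and define
$$A=(4K)^{1/\theta},\qquad R'=A^{1/k}R,\qquad U=\{x:p(B(x,R'))>\beta\}.$$
By maximality, $\mathcal C(R')\le A^{1-\theta}\mathcal C(R)$. Applying (2) outside $U$ gives
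$$\Pr[\|X-Y\|\le R,\ X\notin U]\le\frac KA\,\mathcal C(R')\le\frac{\mathcal C(R)}4.$$
By symmetry, pairs with both points in $U$ account for at least half of $\mathcal C(R)$.

Let $\mathcal C_U$ be the correlation integral of $p$ conditioned on $U$. We have shown that $\mathcal C_U(R)\ge\mathcal C(R)/(2p(U)^2)$, and this has two consequences. First, for $r\le R$,
$$\mathcal C_U(r)\le\frac{\mathcal C(r)}{p(U)^2}\le2(r/R)^{(1-\theta)k}\,\mathcal C_U(R).$$
Second, $A\,\mathcal C(R)\ge\mathcal C(R')\ge\beta p(U)$, so $\mathcal C_U(R)\ge\beta/(2A)$.

Proposition 3.3, with exponent $(1-\theta)k$, now gives $\ln(2A/\beta)\ge(1-\theta)^4u-4/\theta^2$. The theorem follows from $(1-\theta)^4\ge1-4\theta$ and $\ln(2A)\le\ln(8K)/\theta$. $\blacksquare$

### A.4 Proof of Corollary 3.4

Let $\beta=b/(4|S|)$. If $p(B(x,r))\le\beta$, then $Est(x,r,S)<b/|S|$, so $r<r_*$. Below $r_*$ the estimate is proportional to $r^k$. Hence (2) holds with $K=4$, and Theorem 3.1 applies. $\blacksquare$

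### A.5 Proof of Theorem 4.1

By Theorem 3.1, it suffices to prove the claim about Algorithm 1.

**Proof Outline:**

1. We describe the ideal distance counts and group them into levels.
2. We choose weights and branching numbers so that, in expectation, each level of the code matches the corresponding ideal level at one value of its Laplace transform.
3. We show that a random code is close to this expectation.
4. We show that adding the buffer turns this match into a power law at every radius up to a cutoff.
5. We compute the mass of a ball at the cutoff.

Throughout, $L=\ln k$, $u=k^2/(8d)$, and $k$ is sufficiently large. Our assumption on $d$ says that $L^{100}\le8u\le k/L^{100}$. The letters $c,C$ denote positive absolute constants, and all asymptotic estimates are uniform. A quantity is *negligible* if it is $O(e^{-cL^2})$.

We say that a measure has *profile* $\nu$ if, for every $x$ in its support, its image under $y\mapsto\|x-y\|^2$ is $\nu$. The profile of a product is the convolution of the profiles.

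**Step 1: defining the levels**

Set
$$h=\lfloor k/2\rfloor,\qquad a=\lceil L^{38}\rceil,\qquad j=a\lceil uL^{16}/a\rceil,\qquad m=h-j,\qquad Q=\frac d{mL}.$$
Then $uL^{16}\le j\le2uL^{16}$, $m=(\frac12-o(1))k$, and $Q\ge L^{99}$. The ideal counts, their partial sums, and their Laplace transform are
$$\nu^*(i)=\binom{m+i-1}i,\qquad N^*(i)=\binom{m+i}i,\qquad Z(s)=\sum_{i\ge0}\nu^*(i)e^{-si}=(1-e^{-s})^{-m}.$$
Let $\sigma(i)=\ln(1+m/i)$, so that $N^*(i)=e^{\sigma(i)}N^*(i-1)$.

We define integers $0=D_0<D_1<\dots<D_N$, and write
$$s_n=\sigma(D_n),\qquad\Delta_n=D_n-D_{n-1},\qquad E_n=s_nD_n.$$
A level $n\le m^{1/3}$ is *early*, and has $D_n=n$. All others are *late*, and have $\Delta_n=\lceil3L/s_{n-1}\rceil$. We stop at the first $N$ with $D_N\ge m^2$.

Note that $s_n\le L$. Since $i\sigma(i)$ increases to $m$,
$$L/2\le E_n\le m,\qquad0\le s_{n-1}-s_n\le s_n\Delta_n/D_{n-1}\quad(n\ge2).\tag{3}$$
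For late $n$ we have $E_{n-1}\ge m^{1/3}$ and $3L\le s_{n-1}\Delta_n\le4L$, so $\Delta_n/D_{n-1}=o(1)$. It follows that $D_N=(1+o(1))m^2$ and
$$0.6L\le s_n\Delta_n\le L\ \ (\text{early}),\qquad2.9L\le s_n\Delta_n\le4L\ \ (\text{late}).\tag{4}$$
Level $n$ increases $\ln N^*$ by at least $s_n\Delta_n$, while
$$\ln N^*(D_N)\le m+m\ln(1+D_N/m)\le2mL.\tag{5}$$
Hence $N\le m$. We choose the block lengths
$$d_n=\left\lceil Q+(1-3/L)\,d\,\Delta_n/D_N\right\rceil,$$
which sum to at most $d-d/L$. The other factors of $\mathcal X$ use at most $3m+j(a+2)+2\le d/L$ coordinates, so $\mathcal X$ fits in $\mathbb R^d$.

Finally, the quantity that level $n$ must match is
$$A_n=\sum_{D_{n-1}<i\le D_n}\nu^*(i)e^{-s_ni}.$$
It satisfies
$$\tfrac12N^*(D_n)e^{-E_n}\le A_n\le4L\,N^*(D_n)e^{-E_n}.\tag{6}$$
The lower bound holds because $N^*(D_{n-1})\le N^*(D_n)/2$. For the upper bound, use $\nu^*(i)\le\sigma(i)N^*(i)\le\sigma(i)N^*(D_n)e^{-s_n(D_n-i)}$, and note that $\sigma(i)$ sums to at most $4L$ over a level.

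**Step 2: choosing $w_n$ and $b_n$**

For $x\in G$, let
$$\xi(x)=\sum_l\frac{2w_l}{d_l}\,|H_lx_{\ge l}|,$$
where $|\cdot|$ is Hamming weight. The squared distance between the images of $x$ and $x'$ in $F$ is $\xi(x-x')$. We give $F$ the image of counting measure on $G$. This measure is uniform by linearity, and has profile $\sum_x\delta_{\xi(x)}$.

The *level* of $x\ne0$ is the largest $n$ with $x_n\ne0$. There are $c_n=b_1\cdots b_{n-1}(b_n-1)$ words of level $n$. For each of them, the blocks $l\le n$ are independent and uniform, and the other blocks vanish. Therefore $\mathbb Ee^{-s\xi(x)}=e^{-\Lambda_n(s)}$, where
$$\Lambda_n(s)=\sum_{l\le n}\left(sw_l-d_l\ln\cosh\frac{sw_l}{d_l}\right).$$
With $v_n=\sum_{l\le n}w_l^2/d_l$, we have $-v_n\le\Lambda_n''\le0$ on all of $\mathbb R$.

If $0<w_l\le2\Delta_l$ for all $l\le n$, then (4) and $s_l\ge s_n$ give
$$\frac{s_n^2w_l^2}{d_l}\le\frac{64L^2}Q,\qquad s_n^2v_n\le\frac{16LE_n}Q\le32L^2u.\tag{7}$$

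**Lemma A.1.** *There are weights $w_n=(1+O(1/L))\Delta_n$ and powers of two $b_n$ such that:*

1. *$\theta_n:=\Lambda_n'(s_n)-D_n$ lies in $[0,3/s_n]$.*
2. *$c_ne^{-\Lambda_n(s_n)}=A_n$.*
3. *$b_n\ge\sqrt k$ for early $n$, and $b_n\ge k^2$ for late $n$.*
4. *$\ln|G|\le\ln N^*(D_N)+(1+o(1))u$.*

*Proof.* We proceed by induction, starting from $\Lambda_0=0$. For $n\ge2$, (3) and (7) give
$$s_{n-1}(s_{n-1}-s_n)v_{n-1}\le64L^2/Q.\tag{8}$$
Hence $\Lambda_{n-1}'(s_n)\in[D_{n-1},D_{n-1}+4/s_n]$, and this also holds for $n=1$. For $\tau\in[1,3]$, consider
$$w_n=D_n-\Lambda_{n-1}'(s_n)+\tau/s_n.$$
Every such choice has $|w_n-\Delta_n|\le3/s_n\le5\Delta_n/L$. Each also satisfies part 1, since $s_n\theta_n=\tau-s_nw_n\tanh(s_nw_n/d_n)$ and the last term is $o(1)$ by (7).

Let $J_0=0$ and
$$J_n=\Lambda_n(s_n)-s_n\Lambda_n'(s_n)=-\int_0^{s_n}s\,\Lambda_n''(s)\,ds.$$
By (7) and (8), $|J_n-J_{n-1}|=O(L^2/Q)$. By (6) and part 1,
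$$\ln\big(A_ne^{\Lambda_n(s_n)}\big)=\ln N^*(D_n)+J_n+O(\ln L).\tag{9}$$
For $n\ge2$ we have $c_{n-1}\le b_1\cdots b_{n-1}\le2c_{n-1}$. So part 2 and (9) at level $n-1$ give
$$\ln(b_1\cdots b_{n-1})=\ln N^*(D_{n-1})+J_{n-1}+O(\ln L),$$
which is trivially true for $n=1$. Subtracting,
$$\rho(\tau):=\frac{A_ne^{\Lambda_n(s_n)}}{b_1\cdots b_{n-1}}\ge e^{s_n\Delta_n}L^{-C}.$$

The derivative of $\ln\rho$ in $\tau$ is $1-o(1)$, so $\rho(3)>3\rho(1)$. Consecutive terms of $1,3,7,15,\dots$ have ratio at most $3$. We can therefore choose $\tau$ so that $b_n:=\rho(\tau)+1$ is a power of two. This gives part 2, and part 3 follows from (4).

For part 4, our choice of $d_n$ gives $v_N\le(1+o(1))D_N^2/d$. Since $E_N\le k/2$,
$$J_N\le s_N^2v_N/2\le(1+o(1))u.$$
Now apply (9) with $n=N$. $\square$

**Step 3: controlling the random code**

Call a word $x$ of level $n$ *typical* if $|\xi(x)-\Lambda_n'(s_n)|\le L\sqrt{v_n}$. The zero word is also typical. To measure how far level $n$ is from mattering at a parameter $s>0$, define
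$$I_n(s)=\ln Z(s)-\ln Z(s_n)+(s-s_n)D_n.$$

**Lemma A.2.** *Let $y=|s/s_n-1|$. Then*
$$I_n(s)\ge cE_n\,y\min(y,1/L)\qquad\text{and}\qquad y\sqrt{E_n}\le CL(1+I_n(s)).$$
*Moreover, if $s<s_n-\sqrt L$, then $I_n(s)>L^2$.*

*Proof.* We have $I_n(s_n)=I_n'(s_n)=0$ and $I_n''(z)=m/(4\sinh^2(z/2))$. In particular,
$$I_n''(s_n)=D_n(1+D_n/m)\ge\max(1,D_n/s_n).$$
The logarithmic derivative of $I_n''$ is $-\coth(z/2)\in[-1-2/z,-1]$. Thus $I_n''(z)\ge e^{-2}D_n/s_n$ for $z\le s_n(1+1/L)$, and Taylor's formula gives the first inequality. The second follows by treating $y\le1/L$ and $y>1/L$ separately.

Finally, $I_n''(z)\ge e^{s_n-z}$ for $z\le s_n$. So $s<s_n-\sqrt L$ implies $I_n(s)\ge e^{\sqrt L}-1-\sqrt L>L^2$. $\square$

**Lemma A.3.** *With probability $1-o(1)$, both of the following hold:*
$$\sum_{x\text{ typical of level }n}e^{-s_n\xi(x)}=(1+O(1/L))A_n\quad\text{for all }n,\tag{10}$$
$$\sum_{x\text{ atypical}}e^{-s\xi(x)}\le\frac{Z(s)}k\quad\text{for all }s\ge\frac1{2m}.\tag{11}$$

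*Proof.* We first consider the sum of $e^{-s_n\xi(x)}$ over all words of level $n$, whose mean is $A_n$. Let $x,x'$ be two such words and let $l\le n$. Distinct nonzero vectors over $\mathbb F_2$ are linearly independent, so the $l$-th blocks of $x$ and $x'$ are independent unless $x_{\ge l}=x'_{\ge l}$. Each shared block multiplies $\mathbb Ee^{-s_n(\xi(x)+\xi(x'))}$, relative to independence, by
$$\big(1+\tanh^2(s_nw_l/d_l)\big)^{d_l}\le2,$$
where we used (7).

For independent uniform $x,x'$ of level $n$, the number $R$ of shared blocks satisfies $\Pr[R\ge i]\le\frac2{b_n}4^{1-i}$ for $i\ge1$. The relative variance of the sum is thus at most $\mathbb E2^R-1\le4/b_n$. Since $\sum_n1/b_n=O(k^{-1/6})$, Chebyshev's inequality shows that with probability $1-o(1)$, all of these sums are within a factor $1\pm1/L$ of their means.

Next, fix $x$ of level $n$, and reweight the law of $\xi(x)$ in proportion to $e^{-s_n\xi(x)}$. Under this law, $\eta=\xi(x)-\Lambda_n'(s_n)$ satisfies $\mathbb Ee^{z\eta}\le e^{z^2v_n/2}$ for all real $z$. Hence $x$ is atypical with reweighted probability at most $2e^{-L^2/2}$. The atypical part of the sum therefore has mean at most $2e^{-L^2/2}A_n$, and Markov's inequality gives (10).

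For general $s$, Cauchy–Schwarz under the reweighted law gives
$$\mathbb E\sum_{x\text{ atypical of level }n}e^{-s\xi(x)}\le Ce^{-L^2/4}\,Z(s_n)\exp\big(-(s-s_n)D_n+(s-s_n)^2v_n\big).\tag{12}$$
Here we used $A_n\le Z(s_n)$ and $-(s-s_n)\theta_n\le3$. We claim that the left side is at most $Ce^{-L^2/4}Z(s)$ for every $s>0$.

*Case 1: $s\le L^2s_n$.* Here $y\le L^3\min(y,1/L)$. By (7) and Lemma A.2,
$$(s-s_n)^2v_n\le16Ly^2E_n/Q\le I_n(s),$$
and the claim follows from (12).

*Case 2: $s>L^2s_n$.* We have $\ln Z(s_n)=m\ln(1+D_n/m)\le CLE_n$, as one checks separately for $D_n\le m$ and $D_n>m$. At the parameter $L^2s_n$, the right side of (12) is therefore at most
$$Ce^{-L^2/4}\exp\big((CL-L^2+1+16L^5/Q)E_n\big)\le Ce^{-L^2/4}.$$
The left side is nonincreasing in $s$ and $Z(s)\ge1$, which proves the claim.

Now apply Markov's inequality at the points where $Z=e^g$, for $g=1,\dots,\lceil2mL\rceil$. With probability $1-o(1)$, the atypical sum at each such point is at most $e^{g-1}/k$. Every $s\ge1/(2m)$ has $0<\ln Z(s)\le2mL$. Taking $g=\lceil\ln Z(s)\rceil$ and using monotonicity gives (11). $\square$

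**Step 4: establishing the power law**

Fix a code satisfying (10) and (11). Set
$$s_*=\frac{m+L\sqrt j}{D_N}\ge\frac1{2m},\qquad t_*=\frac h{s_*},\qquad T=\frac{a+L^2\sqrt a}{s_*}.$$
Give each factor $\mathbb{CP}^1$ mass $1$, so that its profile is Lebesgue measure on $[0,1]$. Give each buffer factor mass $T^a/a!$, so that its profile has density $z^{a-1}/(a-1)!$ on $[0,T]$. Let $V(t)$ be the measure of a ball of squared radius $t$, centered at any point of the product in line 5.

**Lemma A.4.** *Uniformly over $0<t\le t_*$, we have $V(t)=(1+o(1))\,t^h/h!$.*

*Proof.* Fix $t$, let $s=h/t\ge s_*$, and write $I_n=I_n(s)$. We will express both volumes as weighted sums of one slowly varying function, and then compare the weights level by level.

*The two sums.* Multiply each profile by $e^{-sz}$. The profile of $(\mathbb{CP}^1)^m$ becomes $s^{-m}/Z(s)$ times the law of a random variable $Y\ge0$. If we ignore the cutoff at $T$, each buffer profile becomes $s^{-a}$ times a Gamma law of shape $a$ and rate $s$. Such a variable exceeds $T$ with probability at most $e^{-L^4/3}$. Define
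$$\varphi(w)=\frac{w_+^je^{-w}}{j!},\qquad\psi(z)=\mathbb E\,\varphi\big(s(t-z-Y)\big)\in[0,1].$$
Integrating out the Gamma variables gives
$$s^he^{-h}V(t)=\sum_{x\in G}\frac{e^{-s\xi(x)}}{Z(s)}\Big(\psi(\xi(x))+O\big(je^{-L^4/3}\big)\Big).\tag{13}$$

Suppose we replace the code by $\nu^*$ and remove the cutoff. Splitting $m$ coordinates into integer and fractional parts shows that $V(t)$ becomes the volume $t^h/h!$ of the simplex $\{z\in\mathbb R_+^h:\sum_lz_l\le t\}$. Therefore
$$\Omega:=s^he^{-h}\frac{t^h}{h!}=\sum_{i\ge0}\frac{\nu^*(i)e^{-si}}{Z(s)}\,\psi(i).\tag{14}$$
By Stirling's formula, $\Omega=h^he^{-h}/h!\ge c/\sqrt k$. Additive errors of $O(1/k)$ are thus harmless.

*The function $\psi$ varies slowly.* The bound $\varphi(w)\le(w_+/j)^je^{j-w}$ shows that $\varphi(w)$ is negligible when $|w-j|\ge(L-1)\sqrt j$. When $|w-j|\le(L+1)\sqrt j$, its logarithmic derivative is $O(L/\sqrt j)$. Consequently,
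$$s|z-z'|\le\sqrt j/L^2\quad\Longrightarrow\quad\psi(z')=(1+O(1/L))\,\psi(z)+\text{negligible}.\tag{15}$$
Also, $\psi(i)$ is negligible for $i>D_N$, because then $s(t-i-Y)\le h-s_*D_N=j-L\sqrt j$.

*The weight of a level.* Let
$$r_n=\sum_{x\text{ typical of level }n}\frac{e^{-s\xi(x)}}{Z(s)},\qquad r_n^*=\sum_{D_{n-1}<i\le D_n}\frac{\nu^*(i)e^{-si}}{Z(s)}.$$
By (7) and Lemma A.2, $|s-s_n|L\sqrt{v_n}\le L^{-3}(1+I_n)$. For late $n$, the same lemma and $E_n\ge m^{1/3}$ give
$$|s-s_n|(\Delta_n+\theta_n)\le5Ly\le L^{-3}(1+I_n).\tag{16}$$
For early $n$, the sum $r_n^*$ has only the term $i=D_n$. Using (10), we obtain in both cases
$$\begin{aligned}
r_n&=(1+o(1))\frac{A_n}{Z(s_n)}\exp\big(-I_n+O(L^{-3}I_n)-(s-s_n)\theta_n\big),\\
r_n^*&=(1+o(1))\frac{A_n}{Z(s_n)}\exp\big(-I_n+O(L^{-3}I_n)\big).
\end{aligned}\tag{17}$$
In particular, $r_n,r_n^*\le Ce^{-I_n/2}$. With (11), this shows that the weights in (13) sum to $O(k)$, so the error term there is negligible in total.

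Call level $n$ *active* if $I_n\le L^2$. The other levels have negligible $r_n$ and $r_n^*$. For an active level, Lemma A.2 gives $s\le CL^3s_n$. By (4) and (7), each typical $x$ and each integer $i$ in that level satisfy
$$s|\xi(x)-D_n|+s|i-D_n|\le CL^5\sqrt u\le\sqrt j/L^2.$$
We can therefore apply (15). Together with (11), this turns (13) and (14) into
$$\begin{aligned}
s^he^{-h}V(t)&=\frac{\psi(0)}{Z(s)}+(1+o(1))\sum_{n\text{ active}}r_n\,\psi(D_n)+O(1/k),\\
\Omega&=\frac{\psi(0)}{Z(s)}+(1+o(1))\sum_{n\text{ active}}r_n^*\,\psi(D_n)+O(1/k).
\end{aligned}\tag{18}$$

*Comparing the active levels.* For an active late level, (16) and (17) give $r_n=(1+o(1))r_n^*$. An active early level has $\theta_n\le5/L$, and $s\ge s_n-\sqrt L$ by Lemma A.2. So the same conclusion holds unless $s>s_n+\sqrt L$. Call such a level *exceptional*. It still satisfies $r_n\le(1+o(1))r_n^*$, so it suffices to show that exceptional levels contribute $o(\Omega)$ to (14).

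The $i$-th term of (14), divided by $\Omega$, is the probability that $W=\sum_{l\le m}\lfloor z_l\rfloor$ equals $i$, where $z$ is uniform over the simplex. We have
$$\mathbb EW=m\sum_{g\ge1}(1-g/t)_+^h\le\frac m{e^s-1}.$$
An exceptional level consists of the single integer $D_n=m/(e^{s_n}-1)\ge e^{\sqrt L}\,m/(e^s-1)$. By Markov's inequality, these levels contribute at most $e^{-\sqrt L}\,\Omega$ in total. The two lines of (18) thus agree up to a factor of $1+o(1)$. $\square$

**Step 5: computing $p_\epsilon$**

The total mass of the product is $M=|G|(T^a/a!)^{j/a}$. Since $a!\ge(a/e)^a$,
$$\ln M\le\ln|G|+j(1-\ln s_*)+jL^2/\sqrt a.$$
Lemma A.4 and Stirling's formula give $\ln V(t_*)=h(1-\ln s_*)+O(L)$. Applying part 4 of Lemma A.1 and then (5),
$$\ln\frac M{V(t_*)}\le(1+o(1))u+m\ln\frac{s_*(m+D_N)}m+\frac{jL^2}{\sqrt a}+O(L).$$
The second term equals $m\ln\big((1+L\sqrt j/m)(1+m/D_N)\big)$, which is at most $L\sqrt j+1=O(L^9\sqrt u)$. The third term is at most $2u/L$. Since $8u\ge L^{100}$, we conclude that
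$$V(t_*)/M\ge e^{-(1+o(1))u}.$$

Suppose that $k$ is even. A ball of probability less than $V(t_*)/M$ has squared radius less than $t_*$. By Lemma A.4, every such probability is $\epsilon$-admissible once $k$ is large. Moreover, $V(t)/t^h$ is exactly constant for small $t$, so the distribution is $k$-regular. It is clearly atomless.

If $k$ is odd, take the circle in line 6 to have radius $k\sqrt{t_*}$, with arc length as its measure. On $(0,t_*]$, its profile has density
$$z^{-1/2}\left(1-\frac z{4k^2t_*}\right)^{-1/2}=(1+o(1))\,z^{-1/2}.$$
Convolving, balls of squared radius $t\le t_*$ have measure $(1+o(1))\sqrt\pi\,t^{k/2}/\Gamma(h+\frac32)$. Their measure divided by $t^{k/2}$ also has a positive limit as $t\to0$. The probability of a ball at the cutoff changes by a factor of $\Theta(k^{-3/2})=e^{-o(u)}$, and we finish as in the even case. $\blacksquare$

### A.6 Proof of Theorem 5.1

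Let $m=k/2$. For even $k$, existence follows from (1), because $\mathbb{CP}^m$ lies in dimension $m(m+2)=k(k+4)/4$.

Conversely, let $p$ be atomless and perfectly $k$-regular, and let $x$ be in its support. Then $p(B(x,r))/r^k$ is a positive constant for as long as $p(B(x,r))<1$. Hence there is a smallest radius $0<R<\infty$ at which the mass equals $1$. The mass may jump at $R$, so let $\alpha\le1$ be its left limit there.

For $Y\sim p$, the variable $\|x-Y\|^2/R^2$ is drawn from $\mathrm{Beta}(m,1)$ with probability $\alpha$, and equals $1$ otherwise. Thus
$$\frac{\mathbb E\|x-Y\|^4}{(\mathbb E\|x-Y\|^2)^2}=\frac{1-2\alpha/(m+2)}{(1-\alpha/(m+1))^2}\le1+\frac1{m(m+2)}.$$
The inequality is an equality at $\alpha=1$, and holds for smaller $\alpha$ because the logarithmic derivative in $\alpha$ is $\frac2{m+1-\alpha}-\frac2{m+2-2\alpha}\ge0$. We have shown that
$$\mathrm{Var}\big(\|x-Y\|^2\big)\le\frac{(\mathbb E\|x-Y\|^2)^2}{m(m+2)}.$$

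Now center $p$, let $\Sigma\ne0$ be its covariance, and let $v=\mathrm{Var}(\|Y\|^2)$. Averaging the last inequality over $x\sim p$ gives
$$v+4\|\Sigma\|_F^2\le\frac{v+4(\operatorname{tr}\Sigma)^2}{m(m+2)}.$$
Since $m(m+2)>1$ and $\|\Sigma\|_F^2\ge(\operatorname{tr}\Sigma)^2/d$, it follows that $d\ge m(m+2)$. $\blacksquare$
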